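# StreamingPooling: Provable Empirical Bayes for Gaussian Mixed Effects Models in mHealth

Claude

*Autonomous unpublished manuscript*

## Abstract

IntelligentPooling (Tomkins et al., 2020) personalizes mobile health (mHealth) treatments with a Gaussian linear mixed effects model. It decides how much to pool by maximizing a nonconvex marginal likelihood, a step that its regret analysis leaves out. We show how to carry out this step with guarantees. We assume a correctly specified model with $d$ bounded features and bounded hyper-parameters. We need no lower bound on any eigenvalue of the designs or of the random effects covariance.

1. Suppose that users arrive one after another, the noise variance is known, and no user's design responds to that user's own rewards or random effect. A one-pass, polynomial-time algorithm then has Kullback–Leibler (KL) error $\tilde O(d^2)$, *summed over all users*. This is optimal up to logarithmic factors.
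2. Binary treatments may instead be chosen by any adaptive policy, if contexts are fixed in advance and treatment probabilities are clipped away from 0 and 1. The total error is then $\tilde O(d^2)$ in squared total variation and $\tilde O(d^3)$ in KL. This gives regret bounds, against the best clipped policy, with learned hyper-parameters.
3. For a fixed design, now allowing time effects and unknown noise variance, a log-determinant penalty makes *every* stationary point of the marginal likelihood accurate to $\tilde O(d^3)$ in KL, with high probability. Without the penalty, a local maximum can have error linear in the number of users.

## 1 Introduction

An mHealth application sees each user only a limited number of times, so it must borrow information from other users. Tomkins, Liao, Klasnja and Murphy [19] do this with the mixed effects model of Laird and Ware [12]. Each user's weight vector is a population mean plus a Gaussian random effect. The covariance of the random effect determines how much is borrowed, and in which directions.

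That covariance is unknown, and IntelligentPooling fits it by empirical Bayes as the study runs. Its regret theorem, however, treats the hyper-parameters as fixed. Its authors list their approximate fitting procedure as a limitation and point to streaming updates as the next step.

We ask whether the hyper-parameters can be learned in one pass, in polynomial time, and about as accurately as unlimited computation allows.

### 1.1 Challenges

The first challenge is *nonconvexity*. With unbalanced data the marginal likelihood can have several local maxima [9]. We show that they can be very inaccurate.

The second is *degeneracy*. A user may have fewer observations than features, so that their weights cannot be estimated. The covariance may be singular, which is when pooling helps most. Some directions may be measured far more often than others. The hyper-parameters need not be identifiable, so we measure accuracy by prediction.

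The third is *adaptivity*. Moment equations avoid nonconvexity, but they become biased when treatments depend on earlier rewards.

### 1.2 Contributions

All results assume the Gaussian model with bounded features and hyper-parameters. The first three also assume known noise variance and users who arrive in sequence.

- **StreamingPooling**, a one-pass estimator that stores $O(d^4)$ numbers. For arbitrary exogenous designs its cumulative KL error is $\tilde O(d^2)$, which no method can improve beyond logarithms (Theorem 1).
- **A guarantee under adaptive treatment.** With fixed contexts and clipped binary treatments, the fitted model predicts each user's trajectory under every policy (Theorem 2). Clipping is already part of the implementation in [19].
- **Regret bounds with learned hyper-parameters** in the same setting. The term linear in the number of users depends on their true heterogeneity, and vanishes when there is none (Theorem 3).
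- **A guarantee for local search.** For fixed designs, every stationary point of a penalized version of the likelihood in [19] is accurate, also with time-varying effects (Theorem 4). This fails without the penalty (Proposition 1).

Section 2 discusses related work. Section 3 presents the algorithm and its guarantees, and Section 4 treats time effects and local search. Section 5 gives limitations. Proofs are in the appendices.

## 2 Related Work

### 2.1 Connections to hierarchical bandits and meta-learning

The regret analyses of Hong et al. [10] and Huang et al. [11] take the covariance between users as known. Bastani et al. [2] and Peleg et al. [16] learn it. They estimate each user's weights from exploration rounds and widen the resulting sample covariance, which requires eigenvalue lower bounds on the features and on the covariance. We need neither bound. Their policies are not clipped, so the regret guarantees are not directly comparable.

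Adusumilli et al. [1] show that likelihood-based empirical Bayes stays valid under adaptive sampling when each unit has a scalar effect. Our effects are vectors, seen through partial measurements that differ between users.

### 2.2 Connections to fitting mixed effects models

Menictas et al. [15] speed up each EM iteration for the IntelligentPooling model. This does not control which stationary point is reached. Zwiernik et al. [22] justify hill climbing for linear covariance models when there are sufficiently many independent replicates of the whole response vector. We have one replicate. Moment estimators [17] are fast, with consistency proved under regularity conditions on the designs. A mixture over a fine grid of hyper-parameters achieves cumulative KL error $\tilde O(d^2)$ [20], but takes time exponential in $d^2$.

To our knowledge, no polynomial-time method was known to reach this rate for arbitrary designs. The penalty in Section 4 is of the Wishart type that Chung et al. [5] proposed for avoiding singular estimates. Our contribution there is the guarantee for all stationary points, using a much larger weight.

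### 2.3 Connections to online learning

Our update is a one-pass form of Fisher scoring, or iterative generalized least squares [6, 18]. Quadratic surrogates and their potential argument come from the online Newton step [8]. They have been combined with logarithmic and log-determinant barriers for portfolios and quantum states [14, 21]. The losses in those works are convex, and ours is not.

We also use the embedding of a mean and covariance in one matrix [4], rejection sampling of logged bandit data [13], and Horvitz–Thompson weighting.

## 3 Streaming Pooling

### 3.1 Overview

When a user finishes, we approximate their log-likelihood by a quadratic around the current estimate, add it to a running sum, and discard their data. The next estimate minimizes this sum plus a barrier that keeps variances from shrinking too early.

### 3.2 Problem formulation

Users $i=1,\dots,N$ arrive one after another. Each has $K$ decision times, and $T=NK$. With context $S_{i,k}$ and treatment $A_{i,k}\in\{0,1\}$, the reward is

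$$R_{i,k}=\phi(S_{i,k},A_{i,k})^\top w_i+\epsilon_{i,k},\qquad w_i\sim\mathcal N(\mu,\Sigma),\quad \epsilon_{i,k}\sim\mathcal N(0,1).$$

The weights and errors are mutually independent, and $\phi\in\mathbb R^d$ satisfies $\|\phi\|\le1$. The unknowns $\mu$ and $\Sigma$ are $w_{pop}$ and $\Sigma_u$ in [19].

Put $m=d+1$ and index coordinates from 0. We identify $(\mu,\Sigma)$ with the second moment of $(1,w_i)$,

$$\Gamma^*=\begin{pmatrix}1&\mu^\top\\ \mu&\Sigma+\mu\mu^\top\end{pmatrix}.$$

We assume $\Gamma^*\preceq BI$ for a known $B\ge1$. Estimates lie in

$$\mathcal K=\{\Gamma:\ \Gamma_{00}=1,\ 0\prec\Gamma\preceq bI\},\qquad b=2B.$$

Each $\Gamma\in\mathcal K$ corresponds to a Gaussian prior $\mathcal N(\hat\mu,\hat\Sigma)$.

A *design* $X$ is a matrix whose rows are feature vectors. If $y$ is the corresponding reward vector, the second moment of $(1,y)$ under $\Gamma$ is

$$C_X(\Gamma)=Z\Gamma Z^\top+J,\qquad Z=\operatorname{diag}(1,X),\quad J=\operatorname{diag}(0,I).$$

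This is affine in $\Gamma$. We consider two settings.

- **Exogenous designs.** User $i$ has a design $X_i$ with at most $K$ rows, which may depend on earlier users. The pair $(w_i,\epsilon_i)$ is independent of $X_i$ and the past.
- **Clipped treatments.** Contexts are arbitrary but fixed in advance. Treatment 1 is given with a known probability $\pi_{i,k}\in[p,1-p]$, which may depend on the whole observed past.

### 3.3 The algorithm

Set

$$\ell=4\log(3NKb),\qquad L=4m\ell,\qquad c=600L\ell,\qquad \varepsilon=1/(NK).$$

**Algorithm 1 (StreamingPooling).** Start with $F_1(\Gamma)=-c\log\det\Gamma$ and $\Gamma_1=\operatorname{diag}(1,bI)$. For $i=1,\dots,N$:

1. Output $\Gamma_i$ as the prior for user $i$, and observe that user.
2. With exogenous designs, retain every observation. With clipped treatments, retain each observation with probability $p$ divided by the probability of the treatment that was given. Call the retained data $(X_i,y_i)$.
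3. Draw $\zeta_i\sim\mathcal N(0,\varepsilon I)$. Set $v_i=(1,y_i+X_i\zeta_i)$, $C_i=C_{X_i}(\Gamma_i)$, and
$$q_i(\Gamma)=\tfrac12\big\|C_i^{-1/2}\big(C_{X_i}(\Gamma)-v_iv_i^\top\big)C_i^{-1/2}\big\|_F^2,\qquad F_{i+1}=F_i+q_i .$$
4. Minimize $F_{i+1}$ over $\mathcal K$, accurately enough that
$$\langle\nabla F_{i+1}(\Gamma_{i+1}),\Gamma-\Gamma_{i+1}\rangle\ge-1/N\quad\text{for all }\Gamma\in\mathcal K. \tag{1}$$

The sum of the $q_i$ is a convex quadratic with $O(d^4)$ coefficients. Step 4 is therefore a convex program in $O(d^2)$ variables, which an interior-point method solves in polynomial time. The small perturbation $\zeta_i$ lets us handle singular $\Sigma$.

### 3.4 Intuition for the barrier

Define the relative error

$$\mathcal L(X,\Gamma)=\big\|C_X(\Gamma)^{-1/2}C_X(\Gamma^*)C_X(\Gamma)^{-1/2}-I\big\|_F^2 .$$

For an exogenous design, the expected derivative of the log-likelihood at $\Gamma$ in the direction $\Gamma^*-\Gamma$ is $\frac12\mathcal L(X,\Gamma)$. So inaccurate local maxima are caused by sampling noise. That noise is most dangerous when a variance is badly underestimated, because a few observations then receive enormous weight.

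The barrier prevents this. Our proof tracks one potential function. While the potential is small, $\operatorname{tr}(\Gamma_i^{-1}\Gamma^*)=\tilde O(d)$. This bound keeps the next update stable, which keeps the potential small. The induction closes with a barrier weight of $\tilde O(d)$, at a total cost of $\tilde O(d^2)$.

### 3.5 Accuracy

Let $P_i$ and $\hat P_i$ be the laws of user $i$'s rewards under $\Gamma^*$ and $\Gamma_i$, given the past and $X_i$. The notation $O(\cdot)$ hides only absolute constants.

**Theorem 1.** *With exogenous designs, Algorithm 1 satisfies*

$$\mathbb E\sum_{i=1}^N \mathrm{KL}(P_i\,\|\,\hat P_i)=O(d^2\ell^4).$$

*Conversely, let $d\ge3$, $K=d$ and $B=1$, and let $N$ be at least a sufficiently large multiple of $d^2\log d$. Every sequential predictor has cumulative KL error $\Omega(d^2)$ on some instance.*

**Remark.** The left side is the total excess log-loss relative to a predictor that knows $(\mu,\Sigma)$. The number of users, the number of observations per user and the scale $B$ enter only through logarithms.

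For clipped treatments, let $P_i^\varpi$ and $\hat P_i^\varpi$ be the true and fitted laws of user $i$'s treatments and rewards under a policy $\varpi$. The suprema below range over all history-dependent policies, clipped or not.

**Theorem 2.** *With clipped treatments, whatever policy collects the data,*

$$\mathbb E\sum_{i=1}^N\sup_\varpi \mathrm{TV}^2(P_i^\varpi,\hat P_i^\varpi)=O\!\Big(\frac{B^2}{p^2}d^2\ell^3\Big),\qquad 
\mathbb E\sum_{i=1}^N\sup_\varpi \mathrm{KL}(P_i^\varpi\|\hat P_i^\varpi)=O\!\Big(\frac{B^2}{p^2}d^3\ell^4\Big).$$

*If $\phi(s,0)=0$ for all $s$, then $d^3$ can be replaced by $d^2$.*

**Remark.** A given treatment sequence may have probability as small as $p^K$. The bound pays only $p^{-2}$, because the model is determined by pairs of observations.

**Corollary 1 (overlapping users).** *Keep clipped treatments, but allow any fixed recruitment schedule. Suppose the users' context sequences are drawn in advance and are i.i.d. across users. Process users as they finish. To a user who enrolls after $n$ others have finished, give $\Gamma_j$ with $j$ uniform on $\{1,\dots,n+1\}$. For that user,*

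$$\mathbb E\sup_\varpi\mathrm{TV}^2=O\!\Big(\frac{B^2d^2\ell^3}{p^2(n+1)}\Big).$$

### 3.6 Regret

We return to users who arrive in sequence. As in [7], we compare with the best clipped policy. Let

$$\delta_{i,k}=\big(\phi(S_{i,k},1)-\phi(S_{i,k},0)\big)^\top w_i .$$

Let $\pi^*_{i,k}$ be $1-p$ if $\delta_{i,k}>0$, and $p$ otherwise. Define

$$\mathcal R(T)=\mathbb E\sum_{i,k}(\pi^*_{i,k}-\pi_{i,k})\delta_{i,k},\qquad 
\gamma_i=\log\det\Big(I+\Sigma\sum_{k,a}\phi(S_{i,k},a)\phi(S_{i,k},a)^\top\Big).$$

Both rules below update the prior $\Gamma_i$ with all of user $i$'s observations so far. The *posterior mean rule* gives probability $1-p$ to the treatment with the larger posterior mean. *Clipped Thompson sampling* clips the posterior probability that treatment 1 is better to $[p,1-p]$.

**Theorem 3.** *With clipped treatments, the posterior mean rule has*

$$\mathcal R(T)=\tilde O\Big(\sum_{i=1}^N\sqrt{K\gamma_i}+d\sqrt T+d^{5/2}\sqrt K\Big).$$

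*Clipped Thompson sampling satisfies the same bound with the additional term $\tilde O\big((dN)^{3/4}\sqrt K\big)$. Here $\tilde O$ hides powers of $\ell$, $B$ and $1/p$.*

**Remark.** The first term is the usual information-gain bound for a learner that knows $(\mu,\Sigma)$. It is zero for identical users and $\tilde O(N\sqrt{K\operatorname{rank}\Sigma})$ in general. The other terms pay for learning the hyper-parameters, and are sublinear in $N$.

## 4 Non-stationary Environments and Local Search

Section 6 of [19] adds a time effect shared by all users, so that $w_{i,k}=w_{pop}+u_i+v_k$ with $\operatorname{Cov}(v_k,v_{k'})=\rho(k,k')D_v$. Users are then dependent, and Algorithm 1 does not apply. We study the marginal likelihood of the whole data set directly.

Let $y\sim\mathcal N(0,C(\lambda^*))$ in $\mathbb R^n$, where

$$C(\lambda)=C_0+\mathcal A(\lambda),\qquad C_0\succeq0 .$$

The parameter $\lambda$ lies in a $q$-dimensional space of symmetric $\nu\times\nu$ matrices that contains $I$. The map $\mathcal A$ is linear and preserves positive semidefiniteness. Let $\Theta$ be a compact convex subset of this space that contains $\lambda^*$. Assume that on $\Theta$,

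$$0\preceq\lambda\preceq BI\qquad\text{and}\qquad C(\lambda)\succeq I/B .$$

This covers the model of [19] for any fixed design and recruitment schedule, when $\rho$ is known and $w_{pop}$ is drawn from its stated prior. Center the rewards by the prior mean, let $C_0$ be the contribution of $w_{pop}$, and take $\lambda=\operatorname{diag}(\Sigma_u,D_v,\sigma_\epsilon^2)$ with $\sigma_\epsilon^2\ge1/B$. Then $\nu=2d+1$, $q=d(d+1)+1$ and $\|\mathcal A(I)\|\le2n+1$. In a clipped trial with fixed contexts, the result applies to the observations retained in Step 2.

Let $l$ be the log-likelihood. For $\delta\in(0,1/2)$, put

$$G=1+B^2\|\mathcal A(I)\|,\qquad \ell'=\log(24nG^3/\delta),\qquad c'=16(q+1)\ell',$$

$$l_{\rm pen}(\lambda)=l(\lambda)+\tfrac{c'}2\log\det\lambda .$$

Call a positive definite $\lambda\in\Theta$ *approximately stationary* if $\langle\nabla l_{\rm pen}(\lambda),\lambda'-\lambda\rangle\le1$ for all $\lambda'\in\Theta$. Every local maximum and every saddle point qualifies.

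**Theorem 4.** *With probability at least $1-2\delta$, every approximately stationary $\lambda$ satisfies*

$$\mathrm{KL}\big(\mathcal N(0,C(\lambda^*))\,\|\,\mathcal N(0,C(\lambda))\big)=O(q\nu\ell'^2).$$

For the model of [19] this is $\tilde O(d^3)$ for the entire study. The conclusion fails for the unpenalized likelihood, even without time effects.

**Proposition 1.** *Let $d=2$ and $\Sigma=I$, with the zero mean and unit noise variance known. Let $\Theta=\{0\preceq\lambda\preceq2I\}$. One user observes each coordinate $N^4$ times, and $N$ further users observe each coordinate once. With probability tending to 1 as $N\to\infty$, the function $l$ has a local maximum on $\Theta$ with KL error at least $N/7$.*

## 5 Limitations

This work is theoretical. The constants are not tuned, and the stated penalty weights are too large for a trial with a few dozen users.

Algorithm 1 needs the noise variance and learns only from users who have finished. Contexts may not respond to the user's own rewards or random effect. This excludes features such as a previous step count, and action centering with history-dependent probabilities. We do not treat data collected by unclipped adaptive policies.

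Only Theorem 1 comes with a matching lower bound. We do not claim that the $d^3$ terms in Theorems 2 and 4, or the regret bounds, are optimal. Algorithm 1 does not compute the maximum likelihood estimate. Its guarantee concerns the accuracy of the fitted model.

## 6 Conclusion

In a bounded Gaussian mixed effects model with exogenous designs and known noise variance, the amount of pooling can be learned in one pass, in polynomial time, and at the optimal rate up to logarithms. With fixed contexts, clipping extends the approach to adaptive treatments. For fixed designs, a sufficiently strong log-determinant penalty also makes local search reliable. Matching Theorem 1 when users share time effects remains open.

## Appendix A: Proofs of the Main Results

Lemmas 1–4 are in Appendix B. We write $\|\cdot\|$ for the operator norm and $\langle U,V\rangle=\operatorname{tr}(U^\top V)$.

### A.1 Proof of Theorem 1

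**Setup.** Rotate $y_i$ so that $X_i$ has at most $d$ nonzero rows. Dropping the zero rows changes $q_i$ by a constant, and leaves $\mathcal L$ and the KL error unchanged. So assume that $v_i$ has dimension at most $m$ and that $\|X_i\|_F^2\le K$.

Let $\Gamma^\circ=\Gamma^*+\varepsilon\operatorname{diag}(0,I)\in\mathcal K$. Let $\mathbb E_i$ condition on the past and on $X_i$. Then $\mathbb E_i\,v_iv_i^\top=C_{X_i}(\Gamma^\circ)$. Define

$$u_i=C_i^{-1/2}v_i,\qquad M_i=\mathbb E_i\,u_iu_i^\top,\qquad D_i=M_i-I,\qquad \Xi_i=u_iu_i^\top-M_i .$$

The potential is

$$\Phi_i=F_i(\Gamma^\circ)-F_i(\Gamma_i).$$

Since $\det\Gamma^\circ\ge\varepsilon^d$, we have $\Phi_1\le cd\ell$. The point $\Gamma_1$ minimizes $F_1$ on $\mathcal K$, so (1) holds for it too.

**Step 1: a small potential prevents underestimation.** Let $x_j$ be the eigenvalues of $\Gamma_i^{-1}\Gamma^\circ$. By (1) and convexity of the quadratics,

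$$\Phi_i+1/N\ge c\sum_j(x_j-1-\log x_j)\ge0 .$$

Let $\iota_i=\mathbf 1\{\Phi_i\le cL\}$, which is determined before user $i$ arrives. Using $x-1-\log x\ge x/2-\log2$ and then Lemma 1(b), we get

$$\iota_i=1\ \Longrightarrow\ \operatorname{tr}(\Gamma_i^{-1}\Gamma^\circ)\le2L+2m\ \text{ and }\ \operatorname{tr}M_i\le3L. \tag{2}$$

**Step 2: one update.** On symmetric matrices, define

$$\mathcal T_i(U)=C_i^{-1/2}Z_iUZ_i^\top C_i^{-1/2},$$

$$H_i=\nabla^2F_{i+1}(\Gamma_i)=c\,\Gamma_i^{-1}\otimes\Gamma_i^{-1}+\sum_{j\le i}\mathcal T_j^*\mathcal T_j,\qquad \Lambda_i=\mathcal T_iH_i^{-1}\mathcal T_i^* .$$

With $W_i=Z_i^\top C_i^{-1}Z_i$ we have $\mathcal T_i^*\mathcal T_i=W_i\otimes W_i$. Lemma 1(a) gives $W_i\preceq\Gamma_i^{-1}$, so $\Lambda_i\preceq I/c$.

Also $H_i\succeq H_i^0:=(c/b^2)I+\sum_{j\le i}\mathcal T_j^*\mathcal T_j$. Hence

$$\operatorname{tr}\Lambda_i\le\operatorname{tr}\big((H_i^0)^{-1}(H_i^0-H_{i-1}^0)\big)\le\log\det H_i^0-\log\det H^0_{i-1}.$$

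Summing and using $\|W_i\|\le4Kb$ gives

$$\sum_i\operatorname{tr}\Lambda_i\le m^2\log(1+16NK^2b^4/c)\le m^2\ell. \tag{3}$$

We have $\nabla q_i(\Gamma_i)=-\mathcal T_i^*(D_i+\Xi_i)$. Put

$$s_i=\langle D_i+\Xi_i,\Lambda_i(D_i+\Xi_i)\rangle,\qquad \mathcal G_i=\{\|D_i+\Xi_i\|_F\le c/2\}.$$

On $\mathcal G_i$ we have $s_i\le c/4$.

The function $f(\Gamma)=\big(F_{i+1}(\Gamma)-\langle\nabla F_i(\Gamma_i),\Gamma\rangle\big)/c$ has squared Newton decrement $s_i/c$ at $\Gamma_i$. So on $\mathcal G_i$, Lemma 3 and (1) give

$$F_{i+1}(\Gamma_i)-F_{i+1}(\Gamma_{i+1})\le s_i+1/N .$$

Moreover $q_i(\Gamma^\circ)-q_i(\Gamma_i)=\frac12\|\Xi_i\|_F^2-\frac12\|D_i+\Xi_i\|_F^2$. Therefore, on $\mathcal G_i$,

$$\Phi_{i+1}-\Phi_i\le-\tfrac12\|D_i\|_F^2-\langle D_i,\Xi_i\rangle+s_i+1/N. \tag{4}$$

**Step 3: the mean of $s_i$.** Let $(Q_a)$ be an orthonormal eigenbasis of $\Lambda_i$. Every orthonormal basis of the symmetric $n\times n$ matrices satisfies $\sum_aQ_a^2=\frac{n+1}2I$, so here $\sum_aQ_a^2\preceq mI$. By Lemma 2 and $M_i^2\preceq2I+2D_i^2$,

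$$\mathbb E_i\langle Q_a,\Xi_i\rangle^2\le2\operatorname{tr}(Q_a^2M_i^2)\le4+4\operatorname{tr}(Q_a^2D_i^2).$$

Weight these inequalities by the eigenvalues of $\Lambda_i$, each at most $1/c$, and add $\langle D_i,\Lambda_iD_i\rangle$. This gives

$$\mathbb E_is_i\le4\operatorname{tr}\Lambda_i+\frac{5m}c\|D_i\|_F^2. \tag{5}$$

**Step 4: concentration.** We use three bounds.

(i) Suppose $\iota_i=1$. Lemma 2 with $Q=I/(4\operatorname{tr}M_i)$, together with (2), shows that $\|u_i\|^2\le12L(\ell+1)$ except with probability $e^{-\ell}$. In that case $\|u_iu_i^\top-I\|_F\le25L\ell$, so $\mathcal G_i$ holds.

(ii) When $\iota_i=1$, both $\|M_i\|$ and $\|D_i\|$ are at most $3L$. Take $Q=-\theta\iota_iD_i$ with $\theta=1/(144L^2)$. Lemma 2 gives

$$\log\mathbb E_ie^{\langle Q,\Xi_i\rangle}\le\theta\iota_i\|D_i\|_F^2/8 .$$

By Ville's inequality, except with probability $e^{-\ell}$, for all $n$,

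$$-\sum_{i\le n}\iota_i\langle D_i,\Xi_i\rangle\le\tfrac18\sum_{i\le n}\iota_i\|D_i\|_F^2+144L^2\ell .$$

(iii) The variables $4\iota_is_i\mathbf 1_{\mathcal G_i}/c$ lie in $[0,1]$, where $e^x\le1+2x$. By Ville's inequality again, except with probability $e^{-\ell}$, for all $n$,

$$\sum_{i\le n}\iota_is_i\mathbf 1_{\mathcal G_i}\le2\sum_{i\le n}\iota_i\mathbb E_is_i+c\ell/4 .$$

Let $\mathcal E$ be the event that (i) holds for every user and that (ii) and (iii) hold. Then $\Pr(\mathcal E^c)\le3Ne^{-\ell}$.

**Step 5: induction.** Work on $\mathcal E$. We know that $\iota_1=1$. If $\iota_1=\dots=\iota_n=1$, then (3)–(5), Step 4 and $10m/c\le1/8$ give

$$\Phi_{n+1}+\tfrac14\sum_{i\le n}\|D_i\|_F^2\le cm\ell+144L^2\ell+8m^2\ell+1\le cL/2 .$$

So $\iota_{n+1}=1$. Since $\Phi_{N+1}\ge-1$, it follows that on $\mathcal E$,

$$\sum_i\|D_i\|_F^2\le2cL+4=O(d^2\ell^3).$$

Replacing $\Gamma^\circ$ by $\Gamma^*$ changes $M_i$ by a semidefinite matrix of nuclear norm at most $\varepsilon K=1/N$. Hence $\mathcal L(X_i,\Gamma_i)\le2\|D_i\|_F^2+2/N^2$.

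Off $\mathcal E$, use Lemma 1(a) and

$$\Pr(\mathcal E^c)\cdot N\cdot16mK^2b^4\le m. \tag{6}$$

We conclude that

$$\mathbb E\sum_i\mathcal L(X_i,\Gamma_i)=O(d^2\ell^3). \tag{7}$$

Lemma 1(c) now gives the upper bound.

**Lower bound.** Take $X_i=I$, $\mu=0$ and $\Sigma=(I+U/d)/2$. Here $U$ is a uniformly random symmetric 0–1 matrix with zero diagonal. By the chain rule, the average cumulative KL error of any predictor is at least the mutual information between $U$ and the data.

By Bernstein's inequality and a union bound, rounding the sample covariance recovers $U$ with probability at least $1/2$ for the stated $N$. Fano's inequality then bounds the information below by $\big(\frac12\binom d2-1\big)\log2=\Omega(d^2)$. ∎

### A.2 Proof of Theorem 2 and Corollary 1

At each decision time, condition on the past, on all weights and on all errors. For each $a$, the probability that treatment $a$ is given and retained is exactly $p$. So the retention pattern is independent across times, and independent of the weights and errors. The retained designs are therefore exogenous, and Section A.1 applies.

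Let $r_i$ be the quantity $r$ of Lemma 4 for user $i$ and $\Gamma_i$. By (7),

$$\mathbb E\sum_ir_i^2=O(B^2d^2\ell^3/p^2). \tag{8}$$

If $r_i\le1/2$, Lemma 4(b) and Pinsker's inequality give $\mathrm{TV}^2\le r_i^2/4$. Otherwise $\mathrm{TV}^2\le1\le4r_i^2$. This proves the first bound.

For KL with $r_i>1/2$, note that any policy can be simulated from the design that contains both treatments at every time. On $\mathcal E$, Lemma 1(c), (2) and $\Gamma^*\preceq\Gamma^\circ$ bound that design's KL error by $7m\ell$. Off $\mathcal E$, use Lemma 1(a,c) and (6). We obtain

$$\sup_\varpi\mathrm{KL}(P_i^\varpi\|\hat P_i^\varpi)\le r_i^2/2+7m\ell\,\mathbf 1\{r_i>1/2\}+e_i, \tag{9}$$

where $e_i\ge0$ and $\mathbb E\sum_ie_i\le2m\ell$. Since $\mathbf 1\{r_i>1/2\}\le4r_i^2$, the second bound follows from (8). When $\phi(s,0)=0$, use Lemma 4(c) instead.

For Corollary 1, the argument about retention also holds when users overlap, so the retained data sets are i.i.d. The value of $r^2$ for the new user and $\Gamma_j$ then has the same law as $r_j^2$. Average (8) over $j\le n+1$. ∎

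### A.3 Proof of Theorem 3

Fix user $i$ and condition on earlier users. Write $f_k(a)=\phi(S_{i,k},a)^\top w_i$. Let $\eta_k(a)$ and $\sigma_k^2(a)$ be its posterior mean and variance before time $k$ under $\Gamma^*$. Let $\hat\eta_k(a)$ and $\hat\sigma_k^2(a)$ be those under $\Gamma_i$. Both variances are at most $b$.

Each rule ranks the treatments by a score $\tilde f_k(a)$, which is either $\hat\eta_k(a)$ or a posterior draw. The probability given to the worse treatment exceeds $p$ by at most the probability of a wrong ranking. So the regret at time $k$ is at most $\mathbb E\sum_a|f_k(a)-\tilde f_k(a)|$. This in turn is at most

$$\mathbb E\sum_a\Big(|f_k(a)-\eta_k(a)|+|\eta_k(a)-\hat\eta_k(a)|+\hat\sigma_k(a)\Big),$$

where the last term is needed only for Thompson sampling.

Let $g_k(a)$ be any of these three terms. Each treatment has probability at least $p$, so Cauchy–Schwarz gives

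$$\mathbb E\sum_{k,a}g_k(a)\le\Big(\frac{2K}p\,\mathbb E\sum_kg_k(A_{i,k})^2\Big)^{1/2}.$$

Below, all quantities are evaluated at the treatments given, and $V$ is the Gram matrix of the realized features.

*First term.* Its expected square is $\mathbb E\sigma_k^2$, and

$$\sum_k\sigma_k^2\le(1+b)\sum_k\log(1+\sigma_k^2)=(1+b)\log\det(I+\Sigma V)\le(1+b)\gamma_i .$$

*Second term.* The chain rule for KL gives $\mathbb E\sum_k(\eta_k-\hat\eta_k)^2\le2(1+b)\mathrm{KL}_i$, where $\mathrm{KL}_i$ is the trajectory divergence. By (8), (9) and Cauchy–Schwarz,

$$\mathbb E\sum_i\sqrt{\mathrm{KL}_i}=\tilde O(d\sqrt N+d^{5/2}).$$

These two terms give the bound for the posterior mean rule.

*Third term.* As above, $\sum_k\hat\sigma_k^2\le(1+b)\log\det(I+\hat\Sigma_iV)$, and this log-determinant is always at most $d\ell$.

Suppose $r_i\le1/2$. Let $M$ be the matrix of Lemma 1 for the realized design, with $\Gamma=\Gamma_i$ and $\Gamma'=\Gamma^*$. Then $M-I$ has rank at most $m$, and $\|M-I\|_F\le r_i$ by Lemma 4(a). Hence

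$$\log\det(I+\hat\Sigma_iV)=\log\det(I+\Sigma V)-\log\det M\le\gamma_i+2\sqrt m\,r_i .$$

By (8), users with $r_i>1/2$ contribute $\tilde O(d^{5/2}\sqrt K)$. By Hölder's inequality and (8),

$$\mathbb E\sum_i\big(K\sqrt m\,r_i\big)^{1/2}=\tilde O\big((dN)^{3/4}\sqrt K\big). \qquad ∎$$

### A.4 Proof of Theorem 4

Put $C^*=C(\lambda^*)$, $z=(C^*)^{-1/2}y$ and $M=(C^*)^{1/2}C(\lambda)^{-1}(C^*)^{1/2}$. On $\Theta$, the eigenvalues $x_j$ of $M$ lie in $[1/G,G]$. Define

$$h(x)=\min\{(x-1)^2,|x-1|\},\qquad H(\lambda)=\sum_jh(x_j),\qquad t(\lambda)=\max\{1,\|M\|\}.$$

Differentiating the log-likelihood gives

$$S(\lambda):=2\langle\nabla l(\lambda),\lambda^*-\lambda\rangle=z^\top(M^2-M)z-\operatorname{tr}(M-I).$$

**A fixed $\lambda$.** In the eigenbasis of $M$, $S$ is a sum of independent terms $\xi=(x-1)(xg^2-1)$ with $g$ standard normal. Let $\theta=1/(8t)$. We claim that

$$\log\mathbb Ee^{-\theta\xi}\le-\theta h(x)/2 .$$

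For $x\le1$, write $\xi=(1-x)^2-x(1-x)(g^2-1)$. The left side is then at most $-\theta(1-x)^2+2\theta^2(1-x)^2$, which suffices.

For $x>1$, put $a=\theta(x-1)$ and $x'=\min\{x,2\}$, so that $a\le(x'-1)/8$. The left side equals

$$a-\tfrac12\log(1+2ax)\le a-ax'+4a^2\le-a(x'-1)/2=-\theta h(x)/2 .$$

This proves the claim. Markov's inequality gives $\Pr\{S<H/2-8tu\}\le e^{-u}$.

**All $\lambda$.** Let $\gamma=\delta/(8nG^2)$. Take a net of $\Theta$ with operator-norm radius $B\gamma/G$ and size at most $(3G/\gamma)^q=e^{q\ell'}$. Set $u=(q+1)\ell'$. With probability at least $1-2\delta$, the bound above holds at every net point and $\|z\|^2\le n/\delta$.

Moving to the nearest net point changes $C(\lambda)$ by a factor in $[1-\gamma,1+\gamma]$, in the semidefinite order. It therefore changes $M$ by at most $2\gamma G$ in norm. So $S$ and $H$ each change by at most 1, and $t$ at most doubles. Since $c'=16u$, for all $\lambda\in\Theta$,

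$$S(\lambda)\ge H(\lambda)/2-c'\,t(\lambda)-2. \tag{10}$$

**Stationary points.** Let $\tau=\operatorname{tr}(\lambda^{-1}\lambda^*)$. Then $\lambda^*\preceq\tau\lambda$, so $C^*\preceq\max\{1,\tau\}C(\lambda)$ and $t\le1+\tau$. Approximate stationarity in the direction $\lambda^*-\lambda$ says that

$$S(\lambda)+c'(\tau-\nu)\le2 .$$

When this is combined with (10), the terms in $\tau$ cancel, leaving

$$H(\lambda)/2\le c'(\nu+1)+4 .$$

Finally, $x-1-\log x\le4\ell'h(x)$ for $x\ge1/G$. So the KL error is at most $2\ell'H(\lambda)=O(q\nu\ell'^2)$. ∎

### A.5 Proof of Proposition 1

Let $\bar y\in\mathbb R^2$ be the first user's sample mean. Both $\|\bar y\|$ and $1/\|\bar y\|$ are $O_P(1)$. Let $\Pi$ be the orthogonal projection onto $\bar y$.

Suppose $\lambda$ has eigenvalues $s_1\ge s_2$ and eigenvectors $e_1,e_2$. Up to a constant, $l=l_0+l_1$, where

$$l_0(\lambda)=-\frac12\sum_{j=1}^2\Big[\log(s_j+N^{-4})+\frac{(e_j^\top\bar y)^2}{s_j+N^{-4}}\Big].$$

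The other users contribute $l_1$, which is $O_P(N)$-Lipschitz on $\Theta$.

Let $\lambda$ maximize $l$ over the compact set $\Theta\cap\{s_2\le N^{-3}\}$. Since $l(\lambda)\ge l(\Pi)$, both fractions in $l_0(\lambda)$ are $O_P(N)$. Hence $|e_2^\top\bar y|=O_P(1/N)$, and then $1/(s_1+N^{-4})=O_P(N)$.

Suppose $s_2=N^{-3}$. Replacing $\lambda$ by $s_1\Pi$ moves it by $O_P(1/N)$, so it changes $l_1$ by $O_P(1)$. It raises $l_0$ by at least $\frac12\log N-O_P(1/N)$. With probability tending to 1, this contradicts maximality.

So $s_2<N^{-3}$, and $\lambda$ is a local maximum on $\Theta$. Along $e_2$, each of the other $N$ users contributes at least

$$\mathrm{KL}\big(\mathcal N(0,2)\,\|\,\mathcal N(0,1+N^{-3})\big)\longrightarrow(1-\log2)/2>1/7 . \qquad ∎$$

## Appendix B: Supporting Lemmas

**Lemma 1.** *Let $\|X\|_F^2\le2K$ and $\Gamma\in\mathcal K$. Let $0\preceq\Gamma'\preceq bI$ with $\Gamma'_{00}=1$. Put*

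$$C=C_X(\Gamma),\qquad W=Z^\top C^{-1}Z,\qquad M=C^{-1/2}C_X(\Gamma')C^{-1/2}.$$

*(a) $W\preceq\Gamma^{-1}$, $\|W\|\le4Kb$, and $\|M-I\|_F^2\le16mK^2b^4$.*

*(b) $M\succeq e^{-\ell}I$, $\operatorname{rank}(M-I)\le m$, and $\operatorname{tr}(M-I)\le\operatorname{tr}(\Gamma^{-1}\Gamma')$.*

*(c) The reward laws under $\Gamma'$ and $\Gamma$ satisfy*

$$\mathrm{KL}(P_{\Gamma'}\|P_\Gamma)=\tfrac12\big(\operatorname{tr}(M-I)-\log\det M\big)\le\min\Big\{2\ell\|M-I\|_F^2,\ \tfrac12\big(\operatorname{tr}(\Gamma^{-1}\Gamma')+m\ell\big)\Big\}.$$

*Proof.* (a) The first claim follows from $C\succeq Z\Gamma Z^\top$. Block inversion shows that the quadratic form of $W$ at $(a,x)$ is

$$a^2+(x-a\hat\mu)^\top X^\top(X\hat\Sigma X^\top+I)^{-1}X(x-a\hat\mu).$$

So $\|W\|\le1+2K(1+b)\le4Kb$. The last claim follows from $M-I=C^{-1/2}Z(\Gamma'-\Gamma)Z^\top C^{-1/2}$.

(b) The same identity gives the rank and trace bounds. The bound on $\|W\|$ also holds at $\Gamma'$, even if $\Gamma'$ is singular. Thus

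$$C\preceq C_X(\Gamma')+bZZ^\top\preceq(1+4Kb^2)\,C_X(\Gamma').$$

(c) The identity is the Gaussian KL formula after block inversion. It holds for any two nondegenerate Gaussians written through their augmented second moments. We have $x-1-\log x\le(x-1)^2$ for $x\ge1/2$. For $e^{-\ell}\le x<1/2$ we have $x-1-\log x\le\ell\le4\ell(x-1)^2$. Both bounds now follow from (b). ∎

**Lemma 2.** *Let $u=U(1,g)$ with $g$ a standard normal vector, and let $M=UU^\top$. For symmetric $Q$, the variable $\xi=\langle Q,uu^\top-M\rangle$ has mean zero and variance at most $2\operatorname{tr}(QMQM)$. If $\|M^{1/2}QM^{1/2}\|\le1/4$, then $\log\mathbb Ee^\xi\le2\operatorname{tr}(QMQM)$.*

*Proof.* Diagonalize the lower right block of $U^\top QU$. This gives

$$\xi=\sum_j\big(\alpha_j(g_j^2-1)+2\beta_jg_j\big),\qquad \sum_j(\alpha_j^2+2\beta_j^2)\le\|U^\top QU\|_F^2=\operatorname{tr}(QMQM).$$

Term $j$ has variance $2\alpha_j^2+4\beta_j^2$. Under the norm condition $|\alpha_j|\le1/4$, and its log moment generating function at 1 is

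$$-\alpha_j-\tfrac12\log(1-2\alpha_j)+\frac{2\beta_j^2}{1-2\alpha_j}\le2\alpha_j^2+4\beta_j^2 . \qquad ∎$$

**Lemma 3** (self-concordance; [3, Section 9.6.3]). *Let $f$ be a convex quadratic minus $\log\det$, on the positive definite matrices. Let $\omega^2=\langle\nabla f(\Gamma),\nabla^2f(\Gamma)^{-1}\nabla f(\Gamma)\rangle$ be its squared Newton decrement. If $\omega\le1/2$, then $f(\Gamma)-\inf f\le\omega^2$.*

**Lemma 4.** *Fix $K$ contexts and $\Gamma\in\mathcal K$. Independently at each time $k$, select $(k,0)$, $(k,1)$ or nothing, with probabilities $p$, $p$ and $1-2p$. Let $X_O$ be the design formed by the selected pairs. Put*

$$\kappa=2(1+2b)/p,\qquad r=3\kappa\big(\mathbb E\,\mathcal L(X_O,\Gamma)\big)^{1/2}.$$

*(a) The design $X$ of any fixed treatment sequence has $\mathcal L(X,\Gamma)\le r^2$.*

*(b) If $r\le1/2$, every policy has $\mathrm{KL}(P^\varpi\|\hat P^\varpi)\le r^2/2$.*

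*(c) If $\phi(s,0)=0$ for all $s$, every policy has $\mathrm{KL}(P^\varpi\|\hat P^\varpi)\le2\ell r^2$.*

*Proof.* Consider the design containing all $2K$ pairs $(k,a)$. Let $C$ and $C+\Delta$ be its augmented second moments under $\Gamma$ and $\Gamma^*$. Then $C\succeq J$, and the $2\times2$ diagonal block for each time is at most $(1+2b)I$. Write

$$\|Q\|_C=\|C^{1/2}QC^{1/2}\|_F .$$

The two rewards at one time are never seen together. Let $\mathcal Q$ be the space of symmetric matrices that vanish at the *cross entries* $((k,0),(k,1))$. We show that

$$|\langle Q,\Delta\rangle|\le r\|Q\|_C\qquad\text{for all }Q\in\mathcal Q. \tag{11}$$

*Unbiased weights.* For each $(k,a)$, construct two independent Bernoulli$(p/2)$ variables that can be nonzero only when $(k,a)$ is selected. This is possible because their union has probability at most $p$. Do this independently across times.

For $j=1,2$, let $\Pi_j$ be the diagonal matrix with entry 1 at index 0, and $2/p$ times the $j$th Bernoulli variable at $(k,a)$. Write $\Pi_j=I+Y_j$. The entries of $Y_j$ have mean zero and variance at most $2/p$.

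In $\Pi_1Q\Pi_2$, every nonzero entry of $Q$ is multiplied by two independent weights of mean one. So this matrix has mean $Q$. It is supported on index 0 and the selected pairs. Cauchy–Schwarz, first on that submatrix and then over the randomness, gives

$$|\langle Q,\Delta\rangle|\le\big(\mathbb E\|\Pi_1Q\Pi_2\|_C^2\big)^{1/2}\big(\mathbb E\,\mathcal L(X_O,\Gamma)\big)^{1/2}.$$

*Second moment.* Expand $\Pi_1Q\Pi_2=Q+Y_1Q+QY_2+Y_1QY_2$.

The matrix $\mathbb E\,Y_jCY_j$ is block diagonal across times, and is at most $\kappa J\preceq\kappa C$. So each of the two middle terms has expected squared norm at most $\kappa\|Q\|_C^2$.

Split $Y_1QY_2$ into its $2\times2$ blocks, indexed by pairs of times $(k,l)$. Each block has mean zero. For $k=l$ this uses the vanishing cross entries. By independence across times, blocks $(k,l)$ and $(k',l')$ are uncorrelated unless $\{k,l\}=\{k',l'\}$.

Block $(k,l)$ has expected squared $C$-norm at most

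$$(1+2b)^2(2/p)^2\|Q_{kl}\|_F^2=\kappa^2\|Q_{kl}\|_F^2 .$$

Since $\sum_{k,l}\|Q_{kl}\|_F^2=\operatorname{tr}(QJQJ)\le\|Q\|_C^2$, we get $\mathbb E\|Y_1QY_2\|_C^2\le2\kappa^2\|Q\|_C^2$.

Finally, $\kappa\ge4$ gives $1+2\sqrt\kappa+\sqrt2\,\kappa\le3\kappa$. This proves (11).

(a) Maximize (11) over matrices supported on index 0 and the given treatment sequence. All such matrices lie in $\mathcal Q$.

(b) By (11) and the Riesz representation theorem, there is $Q_0\in\mathcal Q$ with $\|Q_0\|_C\le r$ and

$$\langle Q,\Delta\rangle=\langle Q,CQ_0C\rangle\qquad\text{for all }Q\in\mathcal Q .$$

So $C'=C+CQ_0C$ agrees with $C+\Delta$ except at the cross entries, and

$$\|C^{-1/2}C'C^{-1/2}-I\|_F\le r\le1/2 .$$

Thus $C'$ is positive definite with $C'_{00}=1$, and it defines a Gaussian vector of $2K$ potential rewards. Along every fixed treatment sequence, this vector has the true law.

The density of a trajectory is the product of the policy's probabilities and the marginal density along the realized treatment sequence. So running $\varpi$ on this vector produces exactly $P^\varpi$, while running it on the vector defined by $C$ produces $\hat P^\varpi$. Data processing, the identity in Lemma 1(c), and $x-1-\log x\le(x-1)^2$ for $x\ge1/2$ give the claim.

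(c) Untreated rewards are independent standard normal variables under both models. So any policy can be simulated from the sequence that always treats. Apply (a) and Lemma 1(c). ∎
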